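# Can Stated Choices Test the Dimension of Unobserved Heterogeneity? A Sharp Limit for Finite Lists of Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a survey reject the hypothesis that unobserved heterogeneity has dimension $d$? Méango (2023) observes that $d=1$ implies rank invariance and proposes to iterate the argument. This paper determines how far the iteration can go. Suppose that scenarios come from a finite list of more than $d$, that the true answers to any $d$ of them are a smooth one-to-one function of the type, and that reports contain continuous classical error. For $d\ge2$, no test that controls size uniformly over this hypothesis has power above its level, against any alternative and at any sample size. Shape restrictions move this limit by an exact amount. If types range over $\mathbb R^d$ and the Jacobian of stated demand has positive minors of orders $1,\dots,k$ and $d$, a test with power exists if and only if $d\le k+1$. Monotonicity in each trait therefore makes dimension two testable, but not dimension three.

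**Keywords:** Stated preference; unobserved heterogeneity; testability; total positivity.

**JEL codes:** C12, C14, D84.

## 1 Introduction

Elicited choice probabilities are widely used to measure preferences (Blass et al., 2010). Méango (2023) gives them a second use. If unobserved heterogeneity has dimension $d$, and the answers to $d$ hypothetical scenarios can be inverted to recover it, these answers are a control function for actual choices. Méango et al. (2026) extend the approach to unmatched samples.

The dimension determines how long the questionnaire must be, so the analyst would like to check it. Appendix A of Méango (2023) proposes a method. When $d=1$, respondents keep their rank from one scenario to the next. More generally, $d$ error-free answers determine all the others, and a failure of this property reveals a further dimension. The implication is correct in the population. The question is whether a sample can ever provide evidence against it.

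This paper gives an exact answer when scenarios come from a finite list. Call a dimension *testable* if some test controls size uniformly over the hypothesis and has power above its level against some alternative. Maintain that any $d$ answers are a smooth one-to-one function of a type in $\mathbb R^d$, with positive Jacobian determinant. The testable dimensions are then the following.

| Further restriction on stated demand | Testable dimensions |
|---|---|
| None | $d=1$ only |
| Each trait raises each stated probability | $d\le2$ only |
| In addition, single crossing | $d\le3$ only |
| Jacobian minors of orders $1,\dots,k$ are positive | $d\le k+1$ only |

The main step is a construction. Through any finite set of answer profiles without ties passes a smooth two-dimensional surface whose projection on *every* pair of scenarios is one-to-one. Two-dimensional types can therefore imitate any population. General position does not deliver such a surface, because a small perturbation does not remove a crossing of two curves in a plane.

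Section 2 presents the framework and the impossibility result. It also shows that an untestable dimension does not reduce the worst-case error in estimating the average structural function. Section 3 removes measurement error and obtains the same impossibility against alternatives with a conditional density.

Section 4 constructs a test for $d\le k+1$. With $d+1$ scenarios, it is consistent against every alternative that any valid test can detect. With normal errors of known variance and a bound on the first moment, the smallest uniformly detectable departure is of order $(\log N)^{-1/2}$. Section 5 discusses the scope of the results and the closest earlier work. Section 6 concludes. The appendices contain the longer proofs.

## 2 Testing in the Presence of Measurement Error

### 2.1 Econometric Framework

An agent has observed attributes $X$, makes an actual binary choice $D$, and has an unobserved type $\eta$. The survey draws on a list of scenarios $x_1,\dots,x_T$, with $T>d$ throughout. The simulation in Méango (2023), for example, has eleven scenario values and $d=2$.

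The agent's true stated probability in scenario $t$ is $m(x_t,\eta)$. Let $L$ be the logit function and write
$$Z_t=L(m(x_t,\eta))=h_t(\eta),\qquad Z=h(\eta)\in\mathbb R^T.$$
A *population* is any distribution $Q$ of $(D,X,Z)$. The null hypothesis depends on the dimension $d\ge1$ and on an integer $k\ge0$ that measures the strength of the shape restrictions.

**Assumption 1 (Types).**

1. $\eta$ has a smooth positive density on $\mathbb R^d$, and $h$ is smooth.
2. For all $t_1<\dots<t_d$, the map $(h_{t_1},\dots,h_{t_d})$ is one-to-one and its Jacobian determinant is everywhere positive.
3. All minors of order at most $\min(k,d)$ of the $T\times d$ Jacobian $\nabla h$ are everywhere positive.

Part 2 strengthens Assumption 2.(2) of Méango (2023) on the list of scenarios. Part 3 is empty when $k=0$. For $k=1$, each trait raises each stated probability. For $k=2$, later scenarios also put relatively more weight on later traits, which is a single-crossing condition. A log-odds model that is polynomial in a positive attribute, with random coefficients, satisfies part 3 for every $k$.

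Let $\mathcal N(d,k)$ be the set of populations in which $Z$ is distributed as $h(\eta)$, for some $h$ and $\eta$ satisfying Assumption 1. The model of actual choice adds no restriction. Indeed, set $m^r(x,\eta)=\mathbb E(D\mid X=x,\eta)$ and $D(x)=I\{m^r(x,\eta)\ge U\}$, with $U$ uniform and independent of $(X,\eta)$. This reproduces $Q$ and satisfies the conditional independence assumption of Méango (2023).

**Assumption 2 (Measurement).** For $N$ independent respondents, the analyst observes $D_i$, $X_i$ and
$$Y_{it\ell}=Z_{it}+\epsilon_{it\ell},\qquad t=1,\dots,T,\quad \ell=1,\dots,R.$$
The errors are independent of each other and of $(D_i,X_i,Z_i)$. The error in scenario $t$ has a density $f_t$ whose characteristic function does not vanish.

Each respondent thus answers every scenario $R\ge1$ times. A test $\psi$ is a measurable function of the sample with values in $[0,1]$. It has *level* $\alpha$ if $\mathbb E_Q\psi\le\alpha$ for all $Q\in\mathcal N(d,k)$.

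Unless stated otherwise, the densities $f_t$ are known. An impossibility result in this setting also covers unknown error distributions, rounding of the reports, and random or adaptive selection of questions from the list.

### 2.2 Main Impossibility Result

Say that $z^1,\dots,z^n\in\mathbb R^T$ have *no ties* if $z^j_t\ne z^l_t$ for all $t$ and all $j\neq l$. When $d=1$, such profiles can belong to the same model only if every scenario ranks them in the same way. When $d=2$, there is no restriction at all.

To see the idea, draw a comb in the plane whose $n$ teeth lie on vertical translates of a sine curve, with all tips at height zero. Each tooth can be shifted horizontally by whole periods without meeting another tooth and without changing any height. The tips can therefore be placed in any order.

Use one arrangement for each scenario. Let the answer to scenario $t$ be the height plus a small multiple $c_t$ of the horizontal position in arrangement $t$, with $c_1\ll\dots\ll c_T$. Two answers then reveal, up to a small perturbation, the height and the horizontal position in one arrangement. This locates the type. Yet each scenario ranks the tips in its own order.

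Appendix A makes this precise and adds $d-2$ further traits, which carry the shape restrictions.

**Lemma 1.** *Let $d\ge2$ and $n\ge2$. There are points $p_1,\dots,p_n\in\mathbb R^d$ and continuous maps $o_j:\mathbb R^d\to\mathbb R^T$, with $o_j(0)=0$, that have the following property. For any $z^1,\dots,z^n$ without ties, some smooth $h$ satisfies parts 2 and 3 of Assumption 1 with $k=d-2$, and*
$$h(p_j+\zeta)=z^j+o_j(\zeta)\qquad\text{for every } j\text{ and all }\zeta\text{ near }0. \tag{2.1}$$

This section uses only $h(p_j)=z^j$. The passage from approximation to testing is the usual total variation argument (Romano, 2004).

**Lemma 2.** *Suppose Assumption 2 holds and $(D,X,Z)\sim Q$. Suppose that $Z^{(n)}\to Z$ in probability and that the distribution $Q_n$ of $(D,X,Z^{(n)})$ belongs to $\mathcal N(d,k)$. Then $\mathbb E_Q\psi\le\alpha$ for every test of level $\alpha$.*

*Proof.* For $a\in\mathbb R^T$, let $w(a)$ be the total variation distance between the distributions of $(\epsilon_{t\ell})$ and $(\epsilon_{t\ell}+a_t)$. Translation is continuous in $L^1$, so $w(a)\to0$ as $a\to0$. Also $w\le1$. Hence
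$$|\mathbb E_Q\psi-\mathbb E_{Q_n}\psi|\le N\,\mathbb E\,w(Z^{(n)}-Z)\to0.\qquad\square$$

The two lemmas give the main result.

**Proposition 1.** *Suppose Assumption 2 holds and $d\ge k+2$. For all $N$, $R$ and $T>d$, every test of $\mathcal N(d,k)$ with level $\alpha$ satisfies $\mathbb E_Q\psi\le\alpha$ for every population $Q$.*

*Proof.* Take a dense sequence $z^1,z^2,\dots$ in $\mathbb R^T$ without ties. Let $z^{J_n}$ be the point nearest to $Z$ among the first $n$, choosing the lowest index if there are several. Then $z^{J_n}\to Z$.

Apply Lemma 1 to these $n$ points, and set $\eta=p_{J_n}+\rho\zeta$, where $\zeta$ is standard normal and independent of $(D,X,Z)$. The distribution of $\eta$ is a finite mixture of normals and $k\le d-2$, so Assumption 1 holds. As $\rho\to0$, $h(\eta)\to z^{J_n}$. Choose $\rho$ so that
$$\Pr(|h(\eta)-z^{J_n}|>1/n)\le1/n,$$
and apply Lemma 2 with $Z^{(n)}=h(\eta)$. $\square$

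The test may use actual choices as well as stated ones. For $k=0$, the proposition implies that a uniformly valid 95% lower confidence bound on the dimension exceeds two with probability at most 5%, whatever the true dimension.

There is also a consequence for estimation. Let $X$ take finitely many values. Suppose the conditional distribution $q(\cdot\mid z)$ of $(D,X)$ given $Z=z$ is known to lie in a class $\mathcal Q$, whose members are continuous in $z$ and satisfy $q(X=x\mid z)>0$. The class may be parametric. The matching formula for the average structural function is
$$\mu^r(x)=\mathbb E\,[\,q(D=1\mid X=x,Z)\,].$$

**Corollary 1.** *Suppose Assumption 2 holds and $d\ge k+2$. Consider the populations with $q\in\mathcal Q$, and any estimator of $\mu^r(x)$ with values in $[0,1]$. Its worst-case mean absolute error over those in $\mathcal N(d,k)$ equals its worst-case mean absolute error over all of them.*

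*Proof.* Fix $q$ and the distribution of $Z$. Take $Z^{(n)}$ from the previous proof and draw $(D,X)$ from $q(\cdot\mid Z^{(n)})$. This adds $N\,\mathbb E\|q(\cdot\mid Z^{(n)})-q(\cdot\mid Z)\|_{TV}$ to the bound in Lemma 2, and this term tends to zero. The value of $\mu^r(x)$ converges by bounded convergence. So the risks converge. $\square$

## 3 Testing in the Absence of Measurement Error

With exact answers, two respondents can be enough to refute $d=1$. One might therefore suspect that measurement error causes Proposition 1. The next result shows that the impossibility survives without it. The proof combines Lemma 1 with a resampling device familiar from distribution-free inference (see, for example, Barber, 2020).

**Proposition 2.** *Suppose $d\ge k+2$ and the analyst observes $N$ independent draws of $(D,X,Z)$. Every test of $\mathcal N(d,k)$ with level $\alpha$ has power at most $\alpha$ against every population in which $Z$ has a density conditional on $(D,X)$.*

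*Proof.* Let $Q$ be such a population. Draw $a=(D^j,X^j,z^j)_{j\le n}$ from $Q^n$. Almost surely the $z^j$ have no ties. Let $J$ be uniform on $\{1,\dots,n\}$ and let $\zeta$ be standard normal, independently. Let $\beta(a,\rho)$ be the rejection probability when the observations are independent copies of
$$(D^J,\;X^J,\;z^J+o_J(\rho\zeta)).$$

For fixed $a$, the distribution of $(D^J,X^J,h(p_J+\rho\zeta))$ belongs to $\mathcal N(d,k)$. By (2.1), the two vectors coincide with probability tending to one as $\rho\to0$. Hence $\limsup_{\rho\to0}\beta(a,\rho)\le\alpha$. Fatou's lemma, applied to $1-\beta$, gives
$$\limsup_{\rho\to0}\int\beta(a,\rho)\,dQ^n(a)\le\alpha .$$

Now average over $a$ first. The indices $J_1,\dots,J_N$ are distinct with probability at least $1-N^2/n$. Given distinct indices and the $\zeta_i$, the sample consists of $N$ independent draws from $Q$, with $Z_i$ shifted by $o_{J_i}(\rho\zeta_i)$. These shifts do not depend on $a$ and tend to zero. Since $Z$ has a conditional density, the shifted distributions converge to $Q$ in total variation.

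Therefore $(1-N^2/n)\,\mathbb E_Q\psi\le\alpha$. Let $n\to\infty$. $\square$

When $T=d+1$ and $X$ is discrete, these alternatives include every population in $\mathcal N(d+1,0)$.

## 4 The Testable Dimensions

### 4.1 A Valid and Consistent Test

Suppose now that $d\le k+1$. Parts 2 and 3 of Assumption 1 then make every minor of $\nabla h$ positive.

Say that a vector in $\mathbb R^T$ *alternates* if some $d+1$ of its coordinates, taken in order, are nonzero and have alternating signs. Let $\mathcal A$ be the open set of such vectors. For $d=1$, the difference between two respondents alternates when their ranking is reversed between two scenarios.

The next lemma is a nonlinear form of the variation-diminishing property of totally positive matrices (Karlin, 1968). It uses the following result of Gale and Nikaido (1965, Theorems 3 and 4). Let $F$ be a differentiable map from a closed rectangle in $\mathbb R^b$ to $\mathbb R^b$, whose Jacobian has positive principal minors everywhere. Then $F$ is one-to-one, and the coordinatewise inequalities $a'\ge a$ and $F(a')\le F(a)$ imply $a'=a$.

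**Lemma 3.** *If every minor of $\nabla h$ is positive on $\mathbb R^d$, then $h(\eta')-h(\eta)\notin\mathcal A$ for all $\eta,\eta'$.*

*Proof.* Suppose the difference alternates, so that $\delta=\eta'-\eta\ne0$. Divide the nonzero coordinates of $\delta$, in order, into maximal runs of equal sign. There are $b\le d$ runs, with alternating signs $s_1,\dots,s_b$. Let $\delta^{(j)}$ equal $\delta$ on run $j$ and zero elsewhere.

Among the $d+1$ alternating scenarios, choose $b$ consecutive ones $t_1<\dots<t_b$, starting with the first or the second, so that $h_{t_l}(\eta')-h_{t_l}(\eta)$ has sign $-s_l$. Define
$$F_l(a)=s_l\,h_{t_l}\Big(\eta+\sum_{j}a_j\delta^{(j)}\Big),\qquad a\in[0,1]^b .$$
Then
$$\frac{\partial F_l}{\partial a_j}=s_ls_j\sum_i|\delta^{(j)}_i|\,\partial_ih_{t_l}.$$
The signs cancel in each principal minor. By multilinearity in the columns, and because the runs are ordered, each principal minor is a positive combination of minors of $\nabla h$. It is therefore positive. But $F(1,\dots,1)<F(0)$ in every coordinate, which contradicts the result of Gale and Nikaido. $\square$

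The null thus implies $\Pr(Z-Z'\in\mathcal A)=0$ for two independent respondents. To test this, suppose $R\ge2$ and let $n=\lfloor N/2\rfloor$. For $i\le n$, form the vectors of differences between and within respondents,
$$Y^B_i=(Y_{2i-1,t,1}-Y_{2i,t,1})_{t\le T},\qquad Y^W_i=(Y_{2i,t,1}-Y_{2i,t,2})_{t\le T}.$$
Their characteristic functions satisfy $\phi_B=\phi_{Z-Z'}\,\phi_W$. The use of within-respondent differences to learn about errors follows Delaigle et al. (2008).

Let $\|\cdot\|$ be the $L^2$ norm under the standard normal distribution on $\mathbb R^T$. Let hats denote empirical characteristic functions, and define
$$S_N=\inf_{\kappa:\ \kappa(\mathcal A)=0}\big\|\hat\phi_B-\phi_\kappa\hat\phi_W\big\|,$$
where $\kappa$ ranges over probability distributions on $\mathbb R^T$. If $R=1$, replace $\hat\phi_W$ by $|\phi_\epsilon|^2$, where $\phi_\epsilon$ is the known characteristic function of one round of errors.

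**Proposition 3.** *Suppose Assumption 2 holds and $d\le k+1$. The test that rejects when $S_N>2/(\alpha\sqrt n)$ has level $\alpha$ for every $N\ge2$. Its power tends to one against every population with $\Pr(Z-Z'\in\mathcal A)>0$. These include all populations in $\mathcal N(d',0)$ with $d<d'\le T$. When $R\ge2$, the test does not use the error densities.*

*Proof.* Let $S=\inf_\kappa\|(\phi_{Z-Z'}-\phi_\kappa)\phi_W\|$, over the same $\kappa$. Since $|\phi_\kappa|\le1$,
$$\mathbb E|S_N-S|\le\mathbb E\|\hat\phi_B-\phi_B\|+\mathbb E\|\hat\phi_W-\phi_W\|\le2/\sqrt n .$$
Under the null, $S=0$ by Lemma 3, and Markov's inequality gives the level. If $S>0$, the power tends to one.

Suppose $S=0$. Because $\phi_W$ does not vanish, some sequence $\phi_{\kappa_j}$ with $\kappa_j(\mathcal A)=0$ converges almost everywhere to $\phi_{Z-Z'}$. Let $f$ be smooth with compact support in $\mathcal A$. Fourier inversion and dominated convergence give $\mathbb Ef(Z-Z')=\lim_j\int f\,d\kappa_j=0$. Hence $\Pr(Z-Z'\in\mathcal A)=0$.

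Finally, in $\mathcal N(d',0)$ the first $d'$ answers are a local diffeomorphism of the type. So the support of $(Z_1,\dots,Z_{d+1})$ contains an open set. Two points of this set have an alternating difference, which gives $\Pr(Z-Z'\in\mathcal A)>0$. $\square$

Propositions 1 and 3 together establish the table in the introduction.

### 4.2 Limits on Power

With one more scenario than dimensions, alternation is the only violation that can be detected.

**Proposition 4.** *Suppose Assumption 2 holds, $d\le k+1$ and $T=d+1$. If $\Pr(Z-Z'\in\mathcal A)=0$ under $Q$, every test of level $\alpha$ has power at most $\alpha$ against $Q$.*

To measure the size of an omitted dimension, define
$$\Delta(Q)=\inf_h\ \mathbb E_Q\min\{1,\operatorname{dist}(Z,h(\mathbb R^d))\},$$
where $h$ ranges over the maps allowed by Assumption 1. This is the mean distance, capped at one, between a respondent's true answers and the best-fitting null model.

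**Proposition 5.** *Suppose Assumption 2 holds with centred normal errors of known variances, and $d\le k+1$. Fix $T>d$, $R$ and a sufficiently large $M$. Consider alternatives with $\mathbb E|Z|\le M$. There are constants $0<c<C$ such that, as $N\to\infty$:*

1. *Some sequence of tests has size tending to zero and power tending to one, uniformly over alternatives with $\Delta(Q)\ge C/\sqrt{\log N}$.*
2. *There are alternatives $Q_N\in\mathcal N(d+1,0)$ with $\Delta(Q_N)\ge c/\sqrt{\log N}$ against which every test of level $\alpha$ has power at most $\alpha+O(1/N)$.*

Appendix B proves both propositions. The case $d=1$ gives the limit for tests of rank invariance with normal errors.

## 5 Discussion

For practitioners, the results mean that a valid rejection of $d\ge2$ must rest on something beyond invertibility and smoothness on a finite list of scenarios. More respondents, more repetitions and a longer list do not help. Méango et al. (2026, Assumption 2) require only one invertible set of $d$ scenarios. That hypothesis contains $\mathcal N(d,0)$, so Propositions 1 and 2 apply to it for $d\ge2$. The identification results of both papers are unaffected.

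Three qualifications delimit the results.

- **Size is controlled uniformly.** The results do not exclude tests that are valid only pointwise in large samples, or tests that assume known numerical bounds on derivatives and densities. Kim et al. (2019) estimate the dimension of a manifold under quantitative bounds of that kind.
- **The list is finite.** Suppose instead that stated demand is continuous along an arc through $x_1,\dots,x_T$, in this order, and that any $d$ distinct scenarios on the arc separate types. Two types with an alternating difference would agree at $d$ points of the arc, which is impossible. The test of Proposition 3 is therefore valid under this stronger hypothesis too.
- **Lemma 3 uses a rectangular type space.** For $d=2$, the map in Step 2 of Appendix A has all its Jacobian minors positive on a neighbourhood of the comb, and it still produces alternating differences.

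Two earlier contributions are closest. Kimeldorf and Sampson (1978) show that two variables can be one-to-one functions of each other and yet be almost independent. Their functions are discontinuous, and continuity rules the example out. Lemma 1 shows that continuity gives this protection only in dimension one. In dimension two, the phenomenon occurs with smooth maps, simultaneously for all pairs of answers.

Canay et al. (2013) prove that completeness conditions cannot be tested, by approximating every alternative with distributions from the null. The last step of Proposition 1 has the same logic. The contribution here is the approximation under global invertibility and sign constraints, together with the exact order of constraint at which it stops being possible. The conclusion contrasts with finite mixtures, where data can bound the number of types from below (Donoho, 1988; Kasahara and Shimotsu, 2014).

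Section 4 relies on more familiar tools. Testing a latent structure through excluded sign patterns is the idea of signed difference analysis (Dunn and James, 2003). The proof of Proposition 5 adapts deconvolution arguments of the kind used by Genovese et al. (2012) and Dedecker and Michel (2013).

## 6 Conclusion

On a finite list of scenarios, invertibility makes the hypothesis of one-dimensional heterogeneity testable, but no higher dimension. Each order of positivity imposed on the Jacobian of stated demand makes exactly one more dimension testable. In those cases, the analyst can test whether two respondents' true stated demands cross more than $d-1$ times. This exhausts the detectable violations when $T=d+1$. The paper does not settle whether it does so for longer lists.

## References

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14:3487–3524.

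Blass, A. A., Lach, S., and Manski, C. F. (2010). Using elicited choice probabilities to estimate random utility models: Preferences for electricity reliability. *International Economic Review*, 51:421–440.

Canay, I. A., Santos, A., and Shaikh, A. M. (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica*, 81:2535–2559.

Dedecker, J. and Michel, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *Journal of Multivariate Analysis*, 122:278–291.

Delaigle, A., Hall, P., and Meister, A. (2008). On deconvolution with repeated measurements. *Annals of Statistics*, 36:665–685.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics*, 16:1390–1420.

Dunn, J. C. and James, R. N. (2003). Signed difference analysis: Theory and application. *Journal of Mathematical Psychology*, 47:389–416.

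Gale, D. and Nikaido, H. (1965). The Jacobian matrix and global univalence of mappings. *Mathematische Annalen*, 159:81–93.

Genovese, C. R., Perone-Pacifico, M., Verdinelli, I., and Wasserman, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Annals of Statistics*, 40:941–963.

Hirsch, M. W. (1976). *Differential Topology*. Springer.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Kasahara, H. and Shimotsu, K. (2014). Non-parametric identification and estimation of the number of components in multivariate mixtures. *Journal of the Royal Statistical Society, Series B*, 76:97–111.

Kim, J., Rinaldo, A., and Wasserman, L. (2019). Minimax rates for estimating the dimension of a manifold. *Journal of Computational Geometry*, 10:42–95.

Kimeldorf, G. and Sampson, A. R. (1978). Monotone dependence. *Annals of Statistics*, 6:895–903.

Méango, R. (2023). Using probabilistic stated preference analyses to understand actual choices. arXiv:2307.13966.

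Méango, R., Henry, M., Mourifié, I., and Oh, J. H. (2026). Combining stated and revealed preferences, matched and unmatched. arXiv:2507.13552, version of November 2026.

Romano, J. P. (2004). On non-parametric testing, the uniform behaviour of the t-test, and related problems. *Scandinavian Journal of Statistics*, 31:567–584.

## Appendix

Both appendices use a classical fact: if $0<\theta_1<\theta_2<\cdots$, all minors of the matrix of powers $(\theta_t^{\,i})_{t,i}$ are positive (Karlin, 1968).

### A Proof of Lemma 1

**Step 1: The comb.** For $j=1,\dots,n$, set
$$\lambda_j=\frac{j}{n+1},\qquad a_j=-2\pi(n+1)(n+1-j),\qquad b_j=-\arcsin\lambda_j .$$
In the plane with coordinates $(u,s)$, let $\Gamma$ be the union of:

- the spine $[a_1,a_n]\times\{3\}$;
- the stems $\{a_j\}\times[\lambda_j,3]$;
- the teeth $\{(u,\lambda_j+\sin u):a_j\le u\le b_j\}$.

Stem $j$ and tooth $j$ form branch $j$, which ends at the tip $(b_j,0)$.

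The branches are disjoint. Distinct stems have different values of $u$, and distinct teeth lie on different translates of the sine curve. If $l>j$, tooth $l$ begins to the right of stem $j$. If $l<j$, the curve carrying tooth $l$ has height $\lambda_l<\lambda_j$ at $u=a_j$, so it passes below stem $j$. This argument uses only that the $a_j$ are increasing multiples of $2\pi$. The teeth stay below height 2, so $\Gamma$ is a tree.

Let $r$ be a permutation of $\{1,\dots,n\}$. The numbers $a_j+2\pi r(j)$ increase in $j$, with gaps of at least $4\pi$. Hence there is a smooth $W_r:\mathbb R\to\mathbb R$ with $W_r'>0$ and
$$W_r(u)=u+2\pi r(j)\qquad\text{for }|u-a_j|\le1 .$$
Define $U_r(u,s)=W_r(u)$ near the spine, and $U_r(u,s)=u+2\pi r(j)$ near branch $j$. On a small neighbourhood of $\Gamma$ these definitions agree wherever they overlap. Moreover, $\partial_uU_r>0$ and $\partial_sU_r=0$.

The map $\Psi_r=(U_r,s)$ is thus a local diffeomorphism. It is one-to-one on $\Gamma$: it preserves height, is one-to-one on the spine, and translates the branches. The translated teeth remain on their own sine curves, and the translated stems stand at increasing multiples of $2\pi$. The translated branches are therefore disjoint by the argument above.

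A local diffeomorphism that is one-to-one on a compact set is one-to-one on a neighbourhood of it. A finite planar tree with piecewise smooth edges has arbitrarily small neighbourhoods diffeomorphic to a closed disc. Choose such a neighbourhood $\mathbb D$ of $\Gamma$ on which all $n!$ maps $\Psi_r$ are embeddings.

**Step 2: Any $d$ answers are invertible.** Let $r_t(j)$ be the rank of $z^j_t$ among $z^1_t,\dots,z^n_t$, and write $U_t=U_{r_t}$. For small $\tau>0$, set $\theta_t=\tau^{-2t}$ and $c_t=\tau^{T+1-t}$. On $\mathbb D\times\mathbb R^{d-2}$, define
$$y_t(u,s,v)=s+\sum_{i=1}^{d-2}v_i\theta_t^{\,i}+c_tU_t(u,s). \tag{A.1}$$
The first two terms are the value at $\theta_t$ of a polynomial of degree at most $d-2$, with constant term $s$.

Fix $t_1<\dots<t_d$, and define
$$w_l=\prod_{m\ne l}\frac1{\theta_{t_l}-\theta_{t_m}},\qquad e_l=\prod_{m\ne l}\frac{\theta_{t_m}}{\theta_{t_m}-\theta_{t_l}} .$$
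By Lagrange interpolation, every polynomial $P$ of degree at most $d-2$ satisfies
$$\sum_lw_lP(\theta_{t_l})=0,\qquad\sum_le_lP(\theta_{t_l})=P(0).$$

As $\tau\to0$, the $e_l$ are bounded and $1/|w_l|\sim\theta_{t_l}^{\,l-1}\prod_{m>l}\theta_{t_m}$. So $|w_1/w_2|\to1$, and for $l\ge3$,
$$|w_l/w_2|=O(\theta_{t_2}/\theta_{t_l})=O(\tau^{2(t_l-t_2)}).$$
Since $c_{t_l}/c_{t_2}=\tau^{t_2-t_l}$, it follows that $w_lc_{t_l}/(w_2c_{t_2})=O(\tau)$ for every $l\ne2$. Consequently,
$$\Big(\frac{\sum_lw_ly_{t_l}}{w_2c_{t_2}},\ \sum_le_ly_{t_l}\Big)=(U_{t_2},\,s)+O(\tau). \tag{A.2}$$
The left side does not depend on $v$. Each component of the remainder is a linear combination of the $U_t$ with coefficients $O(\tau)$, so the remainder is small in $C^1(\mathbb D)$.

Embeddings of a compact manifold form an open set in the $C^1$ topology (Hirsch, 1976, Chapter 2). For small $\tau$, the map in (A.2) is therefore one-to-one on $\mathbb D$. Thus $y_{t_1},\dots,y_{t_d}$ determine $(u,s)$. By (A.1), they then determine the polynomial at $d$ nodes, and hence $v$.

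With the variables ordered as $(s,v,u)$, row $l$ of the Jacobian is
$$(1,\theta_{t_l},\dots,\theta_{t_l}^{\,d-2},\,c_{t_l}\partial_uU_{t_l}).$$
Expanding along the last column gives the determinant
$$\prod_{l<m}(\theta_{t_m}-\theta_{t_l})\ \sum_lw_lc_{t_l}\partial_uU_{t_l}.$$
For small $\tau$, the term $l=2$ dominates uniformly on $\mathbb D$. The determinant therefore has the sign of $w_2$, which is $(-1)^d$ for every choice of scenarios. There are finitely many choices of scenarios and ranks, so one $\tau$ serves for all of them.

**Step 3: The shape restrictions.** Let $\Phi$ be a diffeomorphism from $\mathbb R^2$ onto the interior of $\mathbb D$ with bounded derivative. One is obtained by composing $\xi\mapsto\xi/\sqrt{1+|\xi|^2}$ with a diffeomorphism from the closed unit disc onto $\mathbb D$.

Let $B$ be the $(d-2)\times d$ matrix with entries $B_{ij}=j^{\,i}$. Choose a $2\times d$ matrix $A$ whose rows complete those of $B$ to a basis. For $K>0$, set
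$$(u,s)=\Phi(A\eta),\qquad v=KB\eta .$$
This is a diffeomorphism from $\mathbb R^d$ onto $\operatorname{int}\mathbb D\times\mathbb R^{d-2}$. After changing the sign of one row of $A$ if necessary, all minors of order $d$ of $\nabla_\eta y$ are positive.

For $d=2$, nothing more is required. For $d\ge3$, write
$$\nabla_\eta y=K\,VB+E(\eta),\qquad V=(\theta_t^{\,i})_{t\le T,\ 1\le i\le d-2},$$
where $E$ is bounded uniformly in $\eta$, $K$ and the ranks. All minors of $V$ and $B$ are positive. By the Cauchy–Binet formula, so are all minors of $VB$ of order at most $d-2$. For large $K$, the same holds for $\nabla_\eta y$ at every $\eta$.

**Step 4: Matching the profiles.** Let $p_j$ be the type with $(u,s,v)=(b_j,0,0)$. Then
$$y_t(p_j)=c_t\,(b_j+2\pi r_t(j)).$$
Since $b_j\in(-\pi/2,0)$, these values are ordered in $j$ exactly as the $z^j_t$ are. Choose a smooth $G_t:\mathbb R\to\mathbb R$ with positive derivative that maps $y_t(p_j)$ to $z^j_t$ and has slope one near each $y_t(p_j)$.

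Set $h_t=G_t\circ y_t$. This preserves invertibility and the signs of all minors. Equation (2.1) holds with
$$o_{j,t}(\zeta)=s+\sum_iv_i\theta_t^{\,i}+c_t(u-b_j),$$
where $(u,s,v)$ is evaluated at $\eta=p_j+\zeta$. Neither $p_j$ nor $o_j$ depends on the profiles. $\square$

### B Proofs for Section 4.2

**Proof of Proposition 4.** Let $\Sigma=\operatorname{diag}((-1)^t)$, let $\mathbf 1$ be the vector of ones, and let $\mathcal S$ be the support of $\Sigma Z$. Since $\mathcal A$ is open and $T=d+1$, no point of $\mathcal S$ exceeds another strictly in every coordinate. Define
$$g(y)=\sup_{y'\in\mathcal S}\ \min_t\,(y_t-y'_t).$$
Then $g=0$ on $\mathcal S$, $g$ is nondecreasing, and $g(y+a\mathbf 1)=g(y)+a$. These properties imply that $g$ is finite and Lipschitz.

For $\delta\in(0,1)$ and a standard normal vector $\xi$, set
$$g_\delta(y)=(1-\delta)\,\mathbb Eg(y+\delta\xi)+\delta\,\mathbf 1'y/T .$$
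This function is smooth, has partial derivatives in $[\delta/T,1]$, and satisfies $g_\delta(y+a\mathbf 1)=g_\delta(y)+a$. It converges pointwise to $g$ as $\delta\to0$. Hence
$$Z^\delta=Z-g_\delta(\Sigma Z)\,\Sigma\mathbf 1$$
converges to $Z$ almost surely and satisfies $g_\delta(\Sigma Z^\delta)=0$.

It remains to parametrise this surface. Define $F:\mathbb R^T\to\mathbb R^T$ by
$$F_i(y)=\sum_t\lambda^{(i-T)t}y_t\quad(i\le d),\qquad F_T=g_\delta .$$
Entry $(i,t)$ of $\nabla F$ is $\lambda^{(i-T)t}$ times a number in $[\delta/T,1]$. By the rearrangement inequality, the diagonal term of any minor has a strictly higher power of $\lambda$ than its other terms. For a large fixed $\lambda$, all minors are therefore positive and bounded away from zero. In particular, $(\nabla F)^{-1}$ is bounded. By Hadamard's global inverse theorem, a smooth map of $\mathbb R^T$ with this property is a diffeomorphism onto $\mathbb R^T$.

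Set $h(\eta)=\Sigma F^{-1}(\Sigma(\eta,0))$. Its range is $\{z:g_\delta(\Sigma z)=0\}$, and its Jacobian consists of the first $d$ columns of $\Sigma(\nabla F)^{-1}\Sigma$. By Jacobi's identity, each minor of this matrix is a complementary minor of $\nabla F$ divided by $\det\nabla F$, and so is positive. The result of Gale and Nikaido then makes any $d$ answers one-to-one.

Take $\eta=h^{-1}(Z^\delta)+\rho\zeta$, with $\zeta$ standard normal and independent of $(D,X,Z)$. Assumption 1 holds, and $h(\eta)\to Z^\delta$ as $\rho\to0$. Letting $\delta\to0$, with $\rho$ small enough for each $\delta$, Lemma 2 applies. $\square$

**Proof of Proposition 5, part 1.** Let $\xi$ be a random vector in $\mathbb R^T$, independent of $Z$, whose characteristic function is supported in the unit ball and which has $m_1=\mathbb E|\xi|<\infty$. The squared modulus of the Fourier transform of a smooth bump function, suitably scaled, gives such a density.

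Let $\bar\sigma^2$ be the largest error variance and set $b^2=2\bar\sigma^2/\log N$. Using one round of answers, let $\hat f$ be the inverse Fourier transform of $\hat\phi_Y(s)\phi_\xi(bs)/\phi_\epsilon(s)$. Its mean $f_b$ is the density of $Z+b\xi$. Plancherel's identity gives, uniformly over all populations,
$$\mathbb E\int(\hat f-f_b)^2=O\big(N^{-1}b^{-T}e^{\bar\sigma^2/b^2}\big)=O(N^{-1/2}b^{-T}).$$
By the Cauchy–Schwarz inequality, $E_N=\int_{|z|\le1/b}|\hat f-f_b|$ has mean $O(N^{-1/4}b^{-T})=o(b)$.

Define
$$\hat\Delta=\inf_h\int_{|z|\le1/b}\min\{1,\operatorname{dist}(z,h(\mathbb R^d))\}\,\hat f(z)\,dz .$$
The function multiplying $\hat f$ is 1-Lipschitz with values in $[0,1]$. Under the null, therefore, $\hat\Delta\le m_1b+E_N$. Under an alternative, Markov's inequality for $|Z+b\xi|$ gives
$$\hat\Delta\ge\Delta(Q)-m_1b-b(M+m_1b)-E_N .$$
Reject when $\hat\Delta>(m_1+1)b$. For $C$ large enough, both error probabilities tend to zero uniformly. $\square$

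**Proof of Proposition 5, part 2.** Let $V=(t^{\,i})_{t\le T,\ 1\le i\le d}$. Let $e$ be the residual from projecting $(t^{\,d+1})_{t\le T}$ on the columns of $V$, scaled to unit length. All minors of $V$ are positive, as are all minors of order $d+1$ of $[V\ e]$.

Let $\eta$ be standard normal in $\mathbb R^d$ and let $\Theta$ be an independent uniform angle. Consider
$$Z^0=V\eta+\delta\sin(\omega\eta_1)\,e,\qquad Z^1=V\eta+\delta\sin(\Theta)\,e,\qquad\delta=c_0/\omega .$$
In both populations, let $(D,X)$ have the same distribution and be independent of the answers.

The Jacobian of the first map is within $c_0$ of $V$. For small $c_0$ all its minors are positive, so the first population belongs to $\mathcal N(d,k)$ by the result of Gale and Nikaido. The second belongs to $\mathcal N(d+1,0)$, with the additional trait $\operatorname{artanh}(\sin\Theta)$. Its first moment is bounded for $\delta\le1$.

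*The populations are indistinguishable.* The averages of the $R$ repetitions are sufficient. Their errors can be written as $N(0,\sigma^2I)$ plus independent noise, for some $\sigma>0$. Removing that further noise cannot reduce the total variation distance, so suppose the errors are $N(0,\sigma^2I)$.

The component $Y^\perp$ of the report orthogonal to $e$ has the same distribution in both populations. The error along $e$ is independent of $(\eta,Y^\perp)$. Given $Y^\perp$, the variable $\eta_1$ is normal with a fixed variance $v>0$. By its Fourier series, the conditional distribution of $\omega\eta_1$ modulo $2\pi$ is within
$$\sum_{j\ge1}e^{-j^2\omega^2v/2}$$
of the uniform distribution in total variation. This sum therefore bounds the distance between the two distributions of one observation. With $\omega^2=4\log N/v$, it is $O(N^{-2})$, and the distance between the two samples is $O(1/N)$.

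*The second population is far from the null.* Keep only the first $d+1$ coordinates, which cannot increase distances. The projection of $Z^1$ has density at least $c_1/\delta$ on the projection $\mathcal P$ of
$$\{V\eta+\delta ae:\ \eta\in[0,1]^d,\ |a|<1\}.$$
The set $\mathcal P$ has volume $c_2\delta$ and lies in a fixed ball.

Let $\mathcal M$ be the projected range of any null map, and let $\iota=((-1)^t)_{t\le d+1}$. If $z+a\iota$ and $z+a'\iota$ are both at distance less than $r$ from $\mathcal M$, then $|a-a'|\le2r$. Otherwise two points of $\mathcal M$ would have an alternating difference, contrary to Lemma 3. By Fubini's theorem, the points of $\mathcal P$ at distance less than $r$ from $\mathcal M$ have volume at most $c_3r$, with $c_3$ independent of the null map.

Take $r=c_2\delta/(2c_3)$. With probability at least $c_1c_2/2$, the projection of $Z^1$ is at distance at least $r$ from $\mathcal M$. For large $N$, the second population therefore has $\Delta\ge c_1c_2r/2$, which is a positive multiple of $1/\sqrt{\log N}$. $\square$
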